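# Construction of optimal designs on compact sets for concave, possibly non-differentiable criteria: matching bounds on the number of searches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the construction of approximate optimal designs for $p$ parameters on a compact design space. The elementary information matrix is continuous, and the criterion is an arbitrary information function; neither differentiability nor a nonsingular optimum is assumed. Cost is measured by the number of *searches*, that is, maximizations over the design space, to relative accuracy $\delta/8$, of a nonnegative linear function of the elementary information matrix. Auxiliary finite-dimensional convex problems are taken as solved and are not counted.

From any nonsingular initial design, the proposed exchange algorithm stores $O(p^2)$ points and stops with efficiency at least $1-\delta$ after
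$$O\Big(p\log^*p+p^2\log\Big(1+\frac1{p\delta^2}\Big)\Big)$$
searches, with absolute constants. For all $p\ge2$ and $0<\delta\le1/2$, this worst-case order is optimal among deterministic algorithms that explore the design space only through such searches. The second term is necessary even when searches are exact. Our proof that the first is necessary uses their inexactness.

## 1 Introduction and motivation

Exchange algorithms for optimal design alternate between a convex problem on a few points and a global search for a new point in the design space $\mathscr X$. The search is non-convex and usually dominates the cost, so one wants to know how many searches are needed.

Pronzato and Zhigljavsky (2014, Theorems 2 and 3) prove that two such algorithms stop at an $\epsilon$-optimal design after finitely many iterations. Their algorithm $A_2$ retains only the current support and one new point, and needs $O(1/\epsilon^2)$ iterations when its inner tolerances decrease geometrically. The criterion must have a Lipschitz gradient on its level sets and must exclude singular designs. The constant depends on the model, the criterion and the initial design. Non-differentiable criteria, such as $E$-optimality, are left as an open issue.

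Sharper results fall into three groups.

(i) *Smooth criteria.* Schmid, Seufert and Bortz (2024) obtain an error $O(1/k)$ after $k$ iterations, and linear convergence for strongly concave criteria on finite design spaces. For related problems over measures, non-degeneracy assumptions yield locally linear or quadratic convergence (Flinth, de Gournay and Weiss, 2021; Pieper and Walter, 2021; Hnatiuk and Walter, 2025). The constants are problem-dependent.

(ii) *Particular criteria.* For $D$-optimality with rank-one information, $O(p\log\log p+p/\delta)$ searches give efficiency $1-\delta$; see Khachiyan (1996), Kumar and Yildirim (2005) and Todd (2016). For $E$-optimality, Elbassioni and Makino (2018) need $O(p\log\psi+p/\delta^2)$ searches, where $\psi$ measures the conditioning of the initial design.

(iii) *Cutting planes.* These methods depend logarithmically on the accuracy, also for non-smooth objectives (Vaidya, 1996; Lee, Sidford and Wong, 2015). For Lipschitz objectives given by a first-order oracle, Halbey, Welzel and Pokutta (2026) use $O(n^2\log(1/\epsilon))$ linear optimizations in dimension $n$, which is $p(p+1)/2$ here. The scales of the problem enter the logarithm.

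We determine the worst-case order for the whole class of information functions, jointly in $p$ and $\delta$. It is
$$K(p,\delta)=p\log^*p+p^2\log\Big(1+\frac1{p\delta^2}\Big),$$
where $\log^*p$ is the number of times the logarithm must be applied to $p$ to reach a value at most 1. The second term has order $p/\delta^2$ for $\delta\ge p^{-1/2}$, and grows logarithmically in $1/\delta$ below that threshold.

Theorem 2 extends finite termination with a bounded working set to non-differentiable criteria and singular optima. It gives the bound $O(K(p,\delta))$, which contains no problem-dependent quantity. Theorem 3 gives the matching lower bound for deterministic search-based algorithms. Logarithmic dependence on $\delta$ is not new in itself, and particular criteria can be cheaper than the worst case, as (ii) shows.

Section 2 fixes the notation. Section 3 builds the algorithm and bounds its number of searches. Section 4 gives the examples behind the lower bound, and Section 5 lists open questions. Two technical lemmas are proved in the appendices.

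## 2 Notation and problem statement

Let $p\ge2$ and $n=p(p+1)/2$. Write $\mathbb M^{\ge}$ and $\mathbb M^>$ for the cones of nonnegative definite and positive definite $p\times p$ matrices, $\preceq$ for the Loewner order, and $\langle A,B\rangle=\operatorname{trace}(AB)$. The matrix norm $\|\cdot\|$ is the Frobenius norm. Constants in $O(\cdot)$ are absolute unless stated otherwise.

The set $\mathscr X$ is compact and $\mu:\mathscr X\to\mathbb M^\ge$ is continuous, with values of any rank. A design $\xi$ is a probability measure on $\mathscr X$, with support $S(\xi)$ and information matrix $M(\xi)=\int\mu\,d\xi$. A finitely supported design $\nu_0$ with $M(\nu_0)\in\mathbb M^>$ is given. By Carathéodory's theorem, each design stored below is tacitly reduced to at most $n+1$ of its support points, without changing its information matrix.

The criterion $\Phi:\mathbb M^\ge\to[0,\infty)$ is an *information function* (Pukelsheim, 1993, Chap. 5): it is concave, positively homogeneous, upper semicontinuous and not identically zero. It is therefore superadditive, isotonic, and positive on $\mathbb M^>$. It plays the role of $\Phi^+$ in Pronzato and Zhigljavsky (2014). The homogeneous versions of the $D$-, $A$-, $E$-, $c$- and $D_s$-criteria are examples, as is the minimum of finitely many information functions.

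Put $\phi(\xi)=\Phi[M(\xi)]$ and $\phi^*=\max_\xi\phi(\xi)$. Given $0<\delta\le1/2$, we seek a design with efficiency $\phi(\xi)/\phi^*\ge1-\delta$.

For $G\in\mathbb M^\ge$ let $v(G)=\max_{x\in\mathscr X}\langle G,\mu(x)\rangle$. A **search** with $G$ returns any point $x$ such that
$$\langle G,\mu(x)\rangle\ge(1-\eta)\,v(G),\qquad \eta=\delta/8 .$$
When $G$ is the gradient of the criterion, this is the usual maximization of the directional derivative.

Efficiency is certified through the closed convex set
$$\mathscr C=\{G\in\mathbb M^\ge:\ \langle G,N\rangle\ge\Phi(N)\text{ for all }N\in\mathbb M^\ge\}.$$
Indeed,
$$\phi^*\le v(G)\quad\text{for all }G\in\mathscr C. \tag{1}$$
Conversely, let a finite set $X$ support a nonsingular design, and let $\phi_X$ be the best value of a design on $X$. Then
$$\text{some }G\in\mathscr C\text{ satisfies }\langle G,\mu(x)\rangle\le\phi_X\text{ for all }x\in X. \tag{2}$$
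This is the classical duality theorem (Pukelsheim, 1993, Chap. 7). To see it, separate $\operatorname{conv}\mu(X)$ from the open convex set $\{N\in\mathbb M^>:\Phi(N)>\phi_X\}$. The latter is stable under addition of $\mathbb M^\ge$, so the separating matrix $G\neq0$ is nonnegative definite. The separating level is then positive and can be scaled to $\phi_X$. Homogeneity gives $\langle G,N\rangle\ge\Phi(N)$ on $\mathbb M^>$, and isotonicity extends this to $\mathbb M^\ge$.

## 3 Algorithms

The construction has three parts. Algorithm $B_1$ removes the dependence on the initial design. Algorithm $B_2$ reaches an efficiency loss of order $\max\{\delta,p^{-1/2}\}$. The main algorithm $B_3$ continues from there.

### 3.1 Initialization

We begin with the iteration of Wynn (1970), which does not involve $\Phi$.

**Algorithm $B_1$**

- Step 0) Set $A_0=M(\nu_0)$ and $k=0$.
- Step 1) Obtain $x_k$ by a search with $A_k^{-1}$.
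- Step 2) If $\langle A_k^{-1},\mu(x_k)\rangle\le1$, return $\nu=(\nu_0+\sum_{i<k}\delta_{x_i})/(k+1)$, where $\delta_x$ is the unit mass at $x$. Otherwise set $A_{k+1}=A_k+\mu(x_k)$, increase $k$ by one and go to step 1.

**Lemma 1.** *Algorithm $B_1$ stops after $O(p\log^*p)$ searches.*

The proof is in Appendix A. Put $b=v[M(\nu)^{-1}]/p$. The stopping rule gives $1\le b\le2(k+1)/p=O(\log^*p)$. Every design $\xi$ satisfies $\langle M(\nu)^{-1},M(\xi)\rangle\le pb$, so
$$\phi^*\le pb\,\phi(\nu),\qquad \det M(\xi)\le b^p\det M(\nu). \tag{3}$$

### 3.2 Exchange steps for a smoothed criterion

For $\tau>0$ and $M\in\mathbb M^>$ define
$$\Psi_\tau(M)=\max_{0\preceq N\preceq M}\Big\{\log\Phi(N)+\frac\tau p\log\det(M-N)\Big\},$$
and set $\Psi_\tau(M)=-\infty$ for singular $M$. This extends to all information functions the logarithmic potential of Grigoriadis, Khachiyan, Porkolab and Villavicencio (2001), which Elbassioni and Makino (2018) use for the smallest eigenvalue. The halving of small values of $\tau$ below also follows these papers.

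The function $\Psi_\tau$ is concave, and $\Psi_\tau(aM)=\Psi_\tau(M)+(1+\tau)\log a$. By upper semicontinuity the maximum is attained at some $N$, with $\Phi(N)>0$ and $M-N\in\mathbb M^>$. Put
$$G=\frac\tau p(M-N)^{-1},\qquad g(\tau)=\frac\tau p\Big[\log(1+\tau)-\frac\tau{1+\tau}\Big].$$

**Lemma 2.** *Let $M=M(\xi)$ be nonsingular, with $N$ and $G$ as above.*

*(i) $\Phi(N)\,G\in\mathscr C$. In particular, $\xi$ has efficiency at least $1/v(G)$.*

*(ii) For $0<\tau'\le\tau$ and every design $\xi'$, we have $\Psi_{\tau'}[M(\xi')]\le\Psi_{\tau'}(M)+v(G)-1$.*

*(iii) Suppose $u=\langle G,\mu(x)\rangle>(1+\tau)^2$, and let $\alpha=\frac\tau p\big(\frac1{1+\tau}-\frac1u\big)$. Replacing $\xi$ by $(\xi+\alpha\delta_x)/(1+\alpha)$ increases $\Psi_\tau$ by at least $g(\tau)$.*

*Proof.* Write $S=M-N$.

(i) For $N'\in\mathbb M^\ge$ and small $a>0$, the matrix $N+aN'$ is feasible and $\Phi(N+aN')\ge\Phi(N)+a\Phi(N')$. Letting $a\to0$, optimality of $N$ gives $\Phi(N')/\Phi(N)\le\langle G,N'\rangle$. The efficiency bound follows from (1) and $\Phi(N)\le\Phi(M)$.

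(ii) Let $M(\xi')=N'+S'$ with $N',S'\in\mathbb M^\ge$. By (i), $\log\Phi(N')\le\log\Phi(N)+\langle G,N'\rangle-1$. Moreover,
$$\frac{\tau'}p(\log\det S'-\log\det S)\le\frac{\tau'}p\langle S^{-1},S'\rangle\le\langle G,S'\rangle .$$
Add these inequalities, and use $\langle G,M(\xi')\rangle\le v(G)$ and the feasibility of $N$ in the definition of $\Psi_{\tau'}(M)$.

(iii) Put $r=u/(1+\tau)$. Then $\det[S+\alpha\mu(x)]/\det S\ge1+\alpha pu/\tau=r$. Keep $N$ fixed for the matrix $M+\alpha\mu(x)$, and then rescale. The increase is at least
$$\frac\tau p\log r-(1+\tau)\alpha=\frac\tau p\Big(\log r-1+\frac1r\Big).$$
This is at least $g(\tau)$, since $r>1+\tau$. ∎

**Algorithm $B_2$**

- Step 0) Obtain $\nu$ from $B_1$ and set $\xi=\nu$. Let $\tau$ be the smallest number $2^{2^i}$, $i=0,1,\dots$, that is at least $p$.
- Step 1) If $\tau\ge1$, replace $\xi$ by $(\xi+\nu)/2$.
- Step 2) Compute $N$ and $G$ for $M(\xi)$ and $\tau$. Obtain $x$ by a search with $G$.
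- Step 3) If $\langle G,\mu(x)\rangle>(1+\tau)^2$, replace $\xi$ by any design on $S(\xi)\cup\{x\}$ that increases $\Psi_\tau$ by at least $g(\tau)/2$, and go to step 2.
- Step 4) If $\tau\le\max\{\delta/4,p^{-1/2}\}$, return $\xi^\circ=\xi$. Otherwise replace $\tau$ by $\min\{\sqrt\tau,\tau/2\}$ and go to step 1.

At step 3 one may use the explicit update of Lemma 2(iii). One may also optimize all weights to within $g(\tau)/2$, which is the exchange rule of $A_2$ applied to $\Psi_\tau$.

**Theorem 1.** *Under the assumptions of Section 2, $B_2$ stops after $O(p\log^*p+\min\{p/\delta^2,p^2\})$ searches. For the final $\tau,N,G$, put $\phi^\circ=\Phi(N)$ and $G^\circ=\phi^\circ G$. Then $G^\circ\in\mathscr C$ and*
$$\phi^\circ\le\phi(\xi^\circ)\le\phi^*\le v(G^\circ)\le(1+4\tau)\phi^\circ,\qquad M(\xi^\circ)=N+\frac{\tau\phi^\circ}p(G^\circ)^{-1}. \tag{4}$$

*Proof.* Call the iterations with a given $\tau$ a stage. Every $\tau$ used exceeds $\eta$, the final one is at most $1/2$, and $\eta\le1/16$. A stage ends with
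$$v(G)\le(1+\tau)^2/(1-\eta). \tag{5}$$
For the final stage, (5) and Lemma 2(i) give (4). It remains to count the searches.

Consider a stage with $\tau\ge1$, and let $E$ be the efficiency of $\xi$ before step 1. In the first stage, (3) gives $\log(1/E)\le\tau+\log b$. In a later one the previous parameter is at most $2\tau^2$, so (5) gives $\log(1/E)\le\log(18\tau^4)\le4\tau$.

By (3), every design has $\Psi_\tau\le\log\phi^*+\frac\tau p\log\det M(\nu)+\tau\log b$. The choice $N=M(\xi)/2$ shows that the mixture formed at step 1 has
$$\Psi_\tau\ge\log\phi(\xi)+\frac\tau p\log\det M(\nu)-(1+\tau)\log2 .$$
Thus $\Psi_\tau$ can increase by at most $\tau(6+2\log b)$ during the stage. Since $g(\tau)\ge\tau\log(1+\tau)/(4p)$ for $\tau\ge1$, the stage uses at most
$$1+\frac{8p(6+2\log b)}{\log(1+\tau)}$$
searches. There are $O(p)$ such stages, and $\sum1/\log(1+\tau)$ converges over $\tau=1,2,4,16,256,\dots$. Together they use $O(p\log^*p)$ searches.

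For a stage with $\tau\le1/2$, the previous parameter is $2\tau$. Lemma 2(ii) and (5) bound the possible increase by $(1+2\tau)^2/(1-\eta)-1\le8\tau$. Since $g(\tau)\ge\tau^3/(8p)$, the stage uses at most $1+128p/\tau^2$ searches. These bounds sum geometrically, and the final $\tau$ exceeds $\frac12\max\{\delta/4,p^{-1/2}\}$. ∎

### 3.3 The main algorithm

To reach smaller losses we choose $G$ and discard points by the volumetric rule of Vaidya (1996). The potential combines the semidefinite volumetric barrier (Anstreicher, 2000) with a logarithmic term. Regularized Hessians also appear in Lee, Sidford and Wong (2015) and in the preprint arXiv:2612.37288. Here the regularization comes from the cone $\mathbb M^\ge$ and has weight $p$, which makes the resulting bound join that of Theorem 1.

With the output of $B_2$, let
$$\mathscr D=\{G\in\mathscr C:\ \langle G,M(\xi^\circ)\rangle\le(1+4\tau)\phi^\circ\}.$$
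This set is compact and convex, and contains $G^\circ$. For $G\in\mathscr D$ we have $\langle G,N\rangle\ge\phi^\circ$, so (4) gives $\langle G,(G^\circ)^{-1}\rangle\le4p$. Hence
$$\det G\le4^p\det G^\circ\quad\text{on }\mathscr D. \tag{6}$$

The algorithm keeps a list of pairs $(x_i,u_i)$. Write $\mu_i=\mu(x_i)$ and $s_i(G)=u_i-\langle G,\mu_i\rangle$. Call $G\in\mathscr D$ *admissible* if it is nonsingular and all $s_i(G)$ are positive. On the $n$-dimensional space of symmetric matrices, define the operator
$$H(G):\ Y\mapsto p\,G^{-1}YG^{-1}+\sum_i\frac{\langle\mu_i,Y\rangle}{s_i(G)^2}\,\mu_i ,$$
and set
$$V(G)=-p\log\det G+\tfrac12\log\det H(G),\qquad \sigma_i(G)=\frac{\langle\mu_i,H(G)^{-1}\mu_i\rangle}{s_i(G)^2}.$$
Note that $\sum_i\sigma_i(G)\le n$.

The operator $Y\mapsto G^{-1}YG^{-1}$ has determinant $(\det G)^{-(p+1)}$. Writing $a\otimes a$ for $Y\mapsto\langle a,Y\rangle a$, we therefore have
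$$V(G)=-\frac{3p+1}2\log\det G+\frac12\log\det\Big(p\,\mathrm{Id}+\sum_ia_i\otimes a_i\Big),\qquad a_i=\frac{G^{1/2}\mu_iG^{1/2}}{s_i(G)}. \tag{7}$$
All listed $\mu_i$ will be nonzero, so $V$ tends to infinity when $\det G$ or some $s_i(G)$ tends to zero. Thus $V$ attains its minimum whenever an admissible matrix exists. Appendix B shows that $V$ is convex. Put $\bar\sigma=10^{-4}$.

**Algorithm $B_3$**

- Step 0) Run $B_2$. If $\tau\le\delta/4$, return $\xi^\circ$. Otherwise start with the empty list.
- Step 1) Find an admissible $G$ minimizing $V$. If some $\sigma_i(G)<\bar\sigma$, delete a pair with the smallest $\sigma_i(G)$ and repeat step 1.
- Step 2) Obtain $x$ by a search with $G$, and append $(x,\langle G,\mu(x)\rangle)$ to the list.
- Step 3) Let $X$ consist of $S(\xi^\circ)$ and the listed points. Find a design $\xi$ on $X$ with $\phi(\xi)\ge(1-\delta/8)\phi_X$.
- Step 4) If $\phi(\xi)\ge(1-\delta/2)\min_iu_i$, return $\xi$. Otherwise go to step 1.

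**Lemma 3.** *A deletion at step 1 lowers $\min V$ by at most $\bar\sigma$. An addition at step 2 raises it by at least $2\bar\sigma$, with the convention $\min\emptyset=+\infty$.*

The proof is in Appendix B. We can now state the main result.

**Theorem 2.** *Under the assumptions of Section 2, $B_3$ stops after $O(K(p,\delta))$ searches and returns a design of efficiency at least $1-\delta$. It stores $O(p^2)$ design points at any time. The constants do not depend on $\mathscr X$, $\mu$, $\Phi$ or $\nu_0$.*

*Proof.* We have $\min\{p/\delta^2,p^2\}\le p^2\log[1+1/(p\delta^2)]/\log2$. Theorem 1 therefore covers the cost of step 0, and also the efficiency if the algorithm stops there. Assume from now on that $\delta/4<\tau\le p^{-1/2}$.

By (1), each $u_i\ge(1-\eta)\phi^*>0$. A design returned at step 4 thus has efficiency at least $(1-\delta/2)(1-\eta)\ge1-\delta$. Step 1 ends with at most $n/\bar\sigma$ pairs, so the list always has length $m\le n/\bar\sigma+1$. This proves the storage bound.

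Suppose that the $k$-th test at step 4 fails. There have been $k$ additions and at most $k$ deletions. By (6), (7) and Lemma 3, the current list satisfies
$$\min V\ge-\frac{3p+1}2\big(\log\det G^\circ+p\log4\big)+\frac n2\log p+\bar\sigma k. \tag{8}$$

We now exhibit an admissible matrix at which $V$ is small. Failure of the test gives $\phi_X\le(1-3\delta/8)u_i$ for every $i$. Take $G_X$ from (2). It belongs to $\mathscr D$, because $S(\xi^\circ)\subset X$ and $\phi_X\le\phi^*$. Put
$$G'=(1-\theta)G_X+\theta G^\circ,\qquad\theta=\frac\delta{32\tau}<1 .$$
Then $G'\in\mathscr D$ and $\det G'\ge\theta^p\det G^\circ$. Using (4) and $\phi^\circ\le\phi_X$,
$$\langle G',\mu_i\rangle\le(1+4\theta\tau)\phi_X\le(1-\delta/4)u_i .$$
So $G'$ is admissible, which also shows that the next step 1 is well defined.

At $G'$, the matrices in (7) satisfy $\|a_i\|\le\operatorname{trace}a_i\le4/\delta$. The arithmetic–geometric mean inequality gives
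$$V(G')\le-\frac{3p+1}2\big(\log\det G^\circ+p\log\theta\big)+\frac n2\log\Big(p+\frac{16m}{n\delta^2}\Big).$$
Comparing with (8), and using $4/\theta\le128/(\delta\sqrt p)$, we obtain
$$\bar\sigma k\le\frac{p(3p+1)}2\log\frac{128}{\delta\sqrt p}+\frac n2\log\Big(1+\frac{16m}{np\delta^2}\Big).$$
Here $m/n=O(1)$ and $1/(p\delta^2)>1/16$. Hence $k=O\big(p^2\log[1+1/(p\delta^2)]\big)$. ∎

**Remark 1.** Suppose the criterion also satisfies the assumptions of Pronzato and Zhigljavsky (2014). Their line-search estimate, in the proof of their Theorem 3, shows that a directional derivative of at least $\epsilon$ forces a loss of order at least $\epsilon^2$, for small $\epsilon$. Taking $\delta$ to be a small problem-dependent multiple of $\epsilon^2$ therefore gives $\epsilon$-optimality in their sense. The number of searches is then $O(p^2\log(1/\epsilon))$ as $\epsilon\to0$.

## 4 Worst-case examples

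### 4.1 Description

A *search-based algorithm* knows $p$, $\delta$, $\Phi$, and the initial design with its elementary matrices. It chooses matrices $G\in\mathbb M^\ge$ deterministically and receives the matrix $\mu(x)$ found by each search. It may use unlimited computation and memory, and it returns a design on the initial points and the points found. Algorithm $B_3$, with fixed tie-breaking, is of this type. Methods that also move support points by local optimization are not.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $p\ge2$ and $0<\delta\le1/2$. Suppose that, for the criterion specified below, a search-based algorithm always reaches efficiency $1-\delta$ within $T$ searches.*

*(i) For $\Phi=\lambda_{\min}$, we have $T\ge c\,p^2\log[1+1/(p\delta^2)]$. This holds even for exact searches and $\operatorname{rank}\mu(x)\le2$.*

*(ii) For $\Phi=\det^{1/p}$, searches of relative accuracy $\delta/8$, and $\delta\ge1/\log^*p$, we have $T\ge c\,p\log^*p$. This holds even for $\operatorname{rank}\mu(x)\le1$.*

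When $\delta<1/\log^*p$, the bound in (i) is already of order at least $p\log^*p$. Hence $K(p,\delta)$ is the optimal worst-case order over all information functions, for every $p\ge2$ and $0<\delta\le1/2$.

In both cases $T\ge p$, even with exact searches. Take $\mu(x)=xx^\top$ on the ball of radius $R\ge1$ in $\mathbb R^p$, with $\nu_0$ uniform on the basis vectors $e_1,\dots,e_p$. After fewer than $p$ searches, every available design has $M\preceq I+R^2\Pi$ for a projector $\Pi$ of rank less than $p$. The matrix $R^2I/p$ is attainable, so both efficiencies tend to zero as $R\to\infty$.

The next two examples use the same $\nu_0$. In each, we first answer the searches and then give a design space for which all the answers are valid. If the algorithm stops early, we add searches with $G=0$.

### 4.2 $E$-optimality: proof of Theorem 3(i)

We embed many bisection problems in the off-diagonal entries of $G$. The bisection device is due to Nemirovski and Yudin (1983). Its version with random words is analysed by Braun, Guzmán and Pokutta (2017).

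*The matrices.* Fix an integer $1\le q\le p/2$. Among the $p$ indices, form $r=\lfloor p/(2q)\rfloor\ge p/(4q)$ disjoint complete bipartite graphs $K_{q,q}$, called blocks. Put
$$\ell=\lfloor64T/(pq)\rfloor,\qquad w_m=\frac{4^{-m}}{4\sqrt q}.$$
A word $(\varepsilon_1,\dots,\varepsilon_m)\in\{\pm1\}^m$ has centre $z_0=\sum_{l\le m}\varepsilon_lw_l$. To each edge $\{i,j\}$, each word of length $1\le m\le\ell+1$ and each choice of sign, associate
$$\mu=\frac{a_0}2(e_ie_i^\top+e_je_j^\top)+\frac{a_1}2(e_ie_j^\top+e_je_i^\top),$$
where
$$a_0+a_1z\equiv1+4^{-m}\big[\pm(z-z_0)-w_m/2\big].$$
Since $a_0\ge1/2\ge|a_1|$, this matrix is nonnegative definite.

For $G\in\mathbb M^\ge$ put $h=(G_{ii}+G_{jj})/2$. If $h=0$, all matrices of this edge have $\langle G,\mu\rangle=0$. Otherwise $\langle G,\mu\rangle=h(a_0+a_1z)$ with $z=G_{ij}/h$.

*The answers.* Give each edge an independent uniform hidden word of length $\ell+1$, to be disclosed letter by letter. A matrix is *known* if its word is a prefix of the disclosed word, and *open* if its word strictly extends the disclosed word. The initial matrices $e_ie_i^\top$ count as known.

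Among the open matrices of an edge, a maximizer of $\langle G,\mu\rangle$ can be chosen with exactly one extra letter. To see this, let the disclosed word have length $m-1$ and centre $z_0$, and put $y=|z-z_0|$. With one extra letter, $a_0+a_1z$ reaches $1+4^{-m}(y+w_m/2)$. With more, it is at most $1+4^{-m-1}(y+4w_m/3)$.

To answer a search, choose a maximizer among all known and open matrices, with one extra letter if it is open. If it is known, return it. Otherwise disclose the next letter of its edge. With conditional probability $1/2$ the matrix becomes known, and we return it; if not, we repeat the procedure.

Let the design space consist of the matrices that are known or open at the end. This set only shrinks with time and retains all answers, so every answer is an exact maximizer. The expected number of disclosed letters is at most $2T$.

*The value found.* Let $Z$ be the symmetric matrix whose entry on each edge is the centre of its hidden word, with all other entries zero. Call a block bad if its $q\times q$ off-diagonal part $Z'$ has operator norm greater than 1.

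For unit vectors $y,y'$, Hoeffding's inequality gives $\Pr(y^\top Z'y'\ge1/2)\le e^{-30q}$, since $\sum_mw_m^2\le1/(240q)$. The unit sphere has a $1/4$-net of size at most $9^q$, and the operator norm is at most twice the maximum over pairs from this net. A block is thus bad with probability at most $e^{-25q}$.

By Markov's inequality, there is an outcome with at most $8T$ disclosed letters and a fraction $\beta\le4e^{-25q}$ of bad blocks. Fix this outcome. Let $G$ be $I+Z$ with the rows and columns of bad blocks set to zero, so that $G\in\mathbb M^\ge$.

The centre of a hidden word is within $w_m/3$ of the centre of its prefix of length $m$. Hence $\langle G,\mu\rangle\le1$ for every known matrix. The returned design therefore satisfies
$$\lambda_{\min}(M)\le\frac1{\operatorname{trace}G}\le\frac1{p(1-\beta)}. \tag{9}$$

*The optimal value.* The edges split into $q$ matchings of $rq$ edges each. One matching has at most $8T/q$ disclosed letters in total, so at least half of its edges have at most $\ell$. These edges cover at least $p/4$ indices.

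For such an edge with $m-1$ disclosed letters, average the two open matrices having next letter $+1$ and sign $-$, and next letter $-1$ and sign $+$. The average has $a_1=0$ and
$$a_0=1+4^{-m}w_m/2\ge1+\gamma,\qquad\gamma=\frac{16^{-\ell}}{128\sqrt q}.$$
Combine these averages with $e_ie_i^\top$ on the remaining indices. This gives a design with matrix $\lambda I$ and
$$\frac1\lambda\le p-\frac p4\,\frac\gamma{1+\gamma}\le p(1-\gamma/8).$$
Together with (9), this bounds the efficiency by $(1-\gamma/8)/(1-\beta)$. Consequently,
$$\beta\le\gamma/16\quad\Longrightarrow\quad\delta\ge\frac\gamma{16}=\frac{16^{-\ell}}{2048\sqrt q}. \tag{10}$$

*Choice of $q$.* If $\ell=0$, the hypothesis of (10) holds. Thus $T\ge pq/64$ whenever $q<(2048\delta)^{-2}$. Combined with $T\ge p$, this gives $T\ge c_1\min\{p^2,p/\delta^2\}$.

Next take $q=\lfloor p/2\rfloor$. There is one block and $\beta<1$, so $\beta=0$. Then (10) gives $T\ge c_2p^2\log[1/(2048^2p\delta^2)]$.

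The first bound proves (i) when $1/(p\delta^2)\le2048^4$, and the second proves it otherwise. ∎

### 4.3 $D$-optimality: proof of Theorem 3(ii)

Put $\Lambda=\log^*p$. Since $T\ge p$, we may assume that $\Lambda$ exceeds a large absolute constant. With $L=\lfloor\Lambda/4\rfloor$, we show that $T=\lfloor pL/4\rfloor$ searches cannot guarantee efficiency $1/2$. Design points are vectors $f\in\mathbb R^p$, with $\mu(f)=ff^\top$.

*Parameters.* Set $\varepsilon=\delta/16\ge1/(16\Lambda)$, $s=200L$, and
$$\rho_L=\Lambda^7,\qquad\rho_{j-1}=\Lambda^7e^{\rho_j},\qquad a_j(k)^2=\frac sp\exp\Big(\rho_j\frac{T+1-k}T\Big).$$
Since $\rho_{j-1}\le\exp(\exp\rho_j)$, we have $\log^*\rho_1\le2L+\log^*(\Lambda^7)<\Lambda$. Thus $\rho_j<p\le T$ for $j=1,\dots,L$.

*The answers.* We store vectors, each with a date and a level. The $e_i$ have date 0 and level 0. Let $G_k$ be the $k$-th search matrix and $|f|_k=(f^\top G_kf)^{1/2}$. Let $h_k$ be the value of $|\cdot|_k$ at the $k$-th answer.

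For $1\le j\le L$ and $1\le k\le T+1$, consider coefficient vectors $\gamma$ indexed by the stored vectors of level $j-1$ and date less than $k$. Let $S_\gamma[m,l]=\sum\gamma_ff$, the sum being over those vectors with dates in $[m,l]$. Define $\Gamma_j(k)$ by
$$\|\gamma\|^2\le2T,\qquad a_j(m)\,|S_\gamma[m,l]|_m\le\varepsilon h_m\quad(1\le m\le l<k). \tag{11}$$
The *candidates* of level $j$ at date $k$ are the vectors $a_j(k)S_\gamma[0,k-1]$ with $\gamma\in\Gamma_j(k)$.

The $k$-th answer maximizes $|\cdot|_k$ over the stored vectors and all candidates at date $k$. If it is new, we store it with date $k$ and a level at which it is a candidate.

For $m\le k$, the restriction of $\gamma\in\Gamma_j(k)$ to dates below $m$ lies in $\Gamma_j(m)$. Splitting the sum at $m$ shows that each candidate $f$ of level $j$ at date $k$ satisfies
$$|f|_m\le(1+\varepsilon)\frac{a_j(k)}{a_j(m)}\,h_m\qquad(1\le m\le\min\{k,T\}). \tag{12}$$
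Let $\mathscr X$ be the compact set consisting of all stored vectors and all candidates at date $T+1$. By (12) and the choice of the answers, $|f|_m\le(1+\varepsilon)h_m$ on $\mathscr X$. Since $(1+\varepsilon)^{-2}\ge1-\eta$, all answers are valid.

*The sets $\Gamma_j(T+1)$ are large.* The stored vectors are now fixed. Let $\gamma$ be standard Gaussian. Its dimension is at most $T$, so the first condition in (11) has probability at least $1/2$.

For $j=1$ the other conditions hold trivially. For $j\ge2$, (12) shows that the stored vectors of level $j-1$ and date at least $m$ satisfy
$$\sum|f|_m^2\le2h_m^2\sum_{i\ge0}e^{-i\rho_{j-1}/T}\le\frac{4Th_m^2}{\rho_{j-1}}.$$
Fix $m$ and apply Doob's maximal inequality to the submartingale $|S_\gamma[m,l]|_m^2$. The probability that (11) fails for some $l$ is at most
$$\frac{4sTe^{\rho_j}}{p\,\varepsilon^2\rho_{j-1}}\le\frac{200L^2}{\varepsilon^2\Lambda^7}\le\kappa:=\frac1{14L^2}.$$
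If $h_m=0$, that probability is zero.

The Gaussian correlation inequality (Royen, 2014) states that $\Pr(A\cap B)\ge\Pr(A)\Pr(B)$ for a centred Gaussian law and closed convex sets $A,B$ symmetric about the origin. It gives
$$\Pr[\Gamma_j(T+1)]\ge\tfrac12(1-\kappa)^T\ge\tfrac12e^{-2\kappa T}.$$

Let $\Sigma_j$ be the second-moment matrix of $\gamma$ conditioned on this set, and let $d_j$ be its number of eigenvalues below $1/8$. Apply Markov's inequality to the projection of $\gamma$ on the corresponding eigenspace, and then the Chernoff bound:
$$\tfrac14e^{-2\kappa T}\le\Pr(\chi^2_{d_j}\le d_j/4)\le e^{-0.3d_j}.$$
Thus $d_j\le7\kappa T+5$, and $\sum_jd_j\le p/8+5L\le p/4$.

*Comparison of designs.* Let $F_j$ have the stored vectors of level $j$ as its columns. Mixing the $L$ conditional laws gives a design on $\mathscr X$ with matrix
$$M'=\frac s{Lp}\sum_{j=1}^LF_{j-1}\Sigma_jF_{j-1}^\top .$$
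Some level in $\{1,\dots,L\}$ contains at most $T/L\le p/4$ vectors. Each level lies in the span of the preceding one, so $\operatorname{rank}F_L\le p/4$. It follows that
$$\sum_{j=0}^LF_jF_j^\top\preceq\frac{8Lp}sM'+P$$
for some $P\in\mathbb M^\ge$ of rank at most $p/2$.

Let $M$ be the $D$-optimal matrix on the stored vectors. Each support point $f$, of weight $w$, has $f^\top M^{-1}f=p$ by the equivalence theorem, and $wf^\top M^{-1}f\le1$. All weights are therefore at most $1/p$, which gives $M\preceq M'/25+P/p$.

At least $p/2$ eigenvalues of $M^{-1}M'$ are thus at least 25, and
$$\det\nolimits^{1/p}\big[(M+M')/2\big]\ge\tfrac52\det\nolimits^{1/p}M .$$
The returned design has efficiency at most $2/5$. ∎

## 5 Conclusion

An exchange algorithm with $O(p^2)$ stored points can certify efficiency $1-\delta$ for every information function and every continuous model on a compact set that admits a nonsingular design. Its number of searches is $O(K(p,\delta))$, which is the optimal worst-case order among deterministic search-based algorithms. Three questions remain.

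(i) The lower bound $p\log^*p$ uses inexact searches. We do not know whether it holds for exact searches or for randomized algorithms.

(ii) The auxiliary convex problems defining $N$ and $G$ were taken as solved exactly, and our constants are large. We make no claim about running time, and a practical version of $B_3$ would require further work.

(iii) When the optimal design is not unique, $B_3$ need not find a design of minimal support. This other issue raised by Pronzato and Zhigljavsky (2014) is not addressed here.

## Appendix A: Proof of Lemma 1

Consider the iteration without its stopping rule. Put $\mu_k=\mu(x_k)$, $\ell_k=v(A_k^{-1})$ and $t_k=\langle A_k^{-1},\mu_k\rangle\ge\ell_k/2$. The sequence $\ell_k$ is nonincreasing. By the arithmetic–geometric mean inequality,
$$\det A_{k+m}\le(1+m\ell_k/p)^p\det A_k. \tag{13}$$
We claim that
$$\ell_{k+3p}\le768\,\theta^3,\qquad\theta=\min\{p,\log(3+3\ell_k)\}\ge1. \tag{14}$$
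It suffices to treat $k=0$, and we may assume $\ell:=\ell_{3p}\ge4\theta$.

Let $s_k$ be the largest eigenvalue of $A_k^{-1}\mu_k$. Then $\log\det A_{k+1}-\log\det A_k\ge t_k/(1+s_k)$. By (13), these ratios sum to at most $p\log(1+3\ell_0)$ over $k<3p$. Each of them is also at most $p$. Hence there is a set $J$ of $2p$ indices below $3p$ with
$$1+s_k\ge t_k/\theta\ge\ell_k/(2\theta)\ge2 .$$

For $k\in J$, use the leading eigenvector of $A_k^{-1/2}\mu_kA_k^{-1/2}$ to choose $f_k$ with $f_kf_k^\top\preceq\mu_k$ and $f_k^\top A_k^{-1}f_k=s_k$. Put
$$z_k=\frac{A_k^{-1}f_k}{\sqrt{(1+s_k)\ell_k}}.$$
The Sherman–Morrison formula gives $\ell_kz_kz_k^\top\preceq A_k^{-1}-A_{k+1}^{-1}$.

The $2p\times2p$ matrix $B=(z_k^\top f_j)_{k,j\in J}$ has rank at most $p$, and
$$B_{kk}^2=\frac{s_k^2}{(1+s_k)\ell_k}\ge\frac1{8\theta},\qquad\sum_{j<k}B_{kj}^2\le z_k^\top A_kz_k\le\frac1\ell .$$
For fixed $j$, the numbers $c_k=f_j^\top A_k^{-1}f_j$ are nonincreasing and satisfy $\max\{c_k,1\}\le\ell_k$ for $k\le3p$. Therefore
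$$\sum_{k\in J}B_{kj}^2\le\sum_{k<3p}\frac{c_k-c_{k+1}}{\ell_k}\le\min\Big\{3p,\int_0^{\ell_0}\frac{du}{\max\{u,1\}}\Big\}\le3\theta .$$

Let $U$ be the upper triangular part of $B$, including the diagonal. The squares of its $p$ largest singular values sum to at most $6p\theta$. By the Eckart–Young theorem, the squares of the other $p$ sum to at most $\|U-B\|^2\le2p/\ell$. Thus
$$(8\theta)^{-2p}\le(\det U)^2\le(6\theta)^p(2/\ell)^p,$$
which proves (14).

After $3p$ steps, $\ell_k\le768p^3$, whatever $\nu_0$ is. By (14), each further $3p$ steps replace $\ell_k^{1/4}$ by at most its logarithm, as long as $\ell_k$ exceeds an absolute constant $C_0$. So $\ell_k\le C_0$ after $O(p\log^*p)$ steps.

If the stopping test then fails $m$ more times, each of these steps at least doubles the determinant. By (13), $2^{m/p}\le1+C_0m/p$, so $m=O(p)$. ∎

## Appendix B: Proof of Lemma 3

Let $\omega(y)=y-\log(1+y)$ for $y>-1$. Then $\omega(y)\ge y^2/[2(1+|y|)]$, and $\omega(y)\ge y^2/2$ for $y\le0$.

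*A lower estimate for $V$.* Fix a list and admissible matrices $G,G'$. A linear change of parameters alters $V$ by a constant and preserves the $s_i$ and $\sigma_i$. We may therefore assume that $G=I$ and $G'=I+\Delta$, with $\Delta=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$.

Write $H=H(G)=\sum_jv_j\otimes v_j$, with two kinds of indices $j$:

- For a listed pair $i$, put $v_i=\mu_i/s_i(G)$ and $y_i=-\langle v_i,\Delta\rangle$. In $H(G')$ this term is divided by $(1+y_i)^2$.
- For $a\le b$, put $v_{ab}=\sqrt p\,E_{ab}$ and $y_{ab}=(\lambda_a+\lambda_b)/2$, where $(E_{ab})$ is the standard orthonormal basis of the symmetric matrices. In $H(G')$ this term is divided by $(1+\lambda_a)(1+\lambda_b)$.

Below, $i$ runs over listed pairs and $j$ over both kinds of indices. Put $\sigma_j=\langle v_j,H^{-1}v_j\rangle$.

By the Cauchy–Binet formula, $t\mapsto\log\det\sum_je^{t_j}v_j\otimes v_j$ is convex. Its gradient at zero is $(\sigma_j)$. Consequently
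$$V(G')-V(G)\ge V'(G;\Delta)+p\sum_a\omega(\lambda_a)+\sum_i\sigma_i\omega(y_i), \tag{15}$$
where $V'(G;\Delta)=-p\operatorname{trace}\Delta-\sum_j\sigma_jy_j$ is the directional derivative. In particular, $V$ is convex.

From now on $G$ minimizes $V$. The formula for $V'(G;\Delta)$ holds for every $G'\in\mathscr D$, admissible or not. Since a short initial part of the segment from $G$ to $G'$ is admissible, $V'(G;\Delta)\ge0$.

*Addition.* All listed $\sigma_i$ are at least $\bar\sigma$. Let $V^+$ be the potential after adding a pair with matrix $\mu$, and let $G'$ be admissible for the enlarged list. The new slack at $G'$ is $-\langle\mu,\Delta\rangle$. The rank-one determinant formula and the Cauchy–Schwarz inequality give
$$V^+(G')\ge V(G')+\frac12\log\Big(1+\frac1{\langle\Delta,H(G')\Delta\rangle}\Big).$$

Put $W=p\sum_a\omega(\lambda_a)+\sum_i\omega(y_i)$. If $W\ge2$, then (15) gives $V^+(G')\ge V(G)+2\bar\sigma$.

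If $W<2$, each $y$ among the $\lambda_a$ and $y_i$ has $1+y\ge e^{-3}$, and hence $y^2/(1+y)^2\le2e^6\omega(y)$. So
$$\langle\Delta,H(G')\Delta\rangle=p\sum_a\frac{\lambda_a^2}{(1+\lambda_a)^2}+\sum_i\frac{y_i^2}{(1+y_i)^2}\le4e^6 .$$
Since $V(G')\ge V(G)$ and $\frac12\log[1+1/(4e^6)]>2\bar\sigma$, the same conclusion holds.

*Deletion.* Give the deleted pair the index 0, and put $\sigma=\sigma_0\in(0,\bar\sigma)$. Let $V^-$ be the new potential, so that $V^-(G)=V(G)+\frac12\log(1-\sigma)$. By the Sherman–Morrison formula, each remaining $\sigma_j$ increases by
$$d_j=\frac{\langle v_0,H^{-1}v_j\rangle^2}{1-\sigma},\qquad\text{with}\quad0\le d_j\le2\sigma\sigma_j,\quad\sum_{j\ne0}d_j=\sigma .$$

Let $G'$ be admissible for the shorter list, and put
$$R^2=p\|\Delta\|^2+\sum_{i\ne0}y_i^2,\qquad Q^2=p\|\Delta\|^2+\sum_{i\ne0}\sigma_iy_i^2 .$$
Because $\sigma$ was the smallest listed value, $\sigma R^2\le Q^2$. The Cauchy–Schwarz inequality gives
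$$y_0^2\le\frac\sigma{1-\sigma}R^2\le2Q^2,\qquad\sum_{i\ne0}d_i|y_i|\le\sqrt2\,\sigma Q .$$
Also $\sum_{a\le b}d_{ab}|y_{ab}|\le\sigma Q$. Hence
$$(V^-)'(G;\Delta)=V'(G;\Delta)+\sigma y_0-\sum_{j\ne0}d_jy_j\ge-4\sigma Q .$$

Apply (15) to $V^-$. All $|\lambda_a|$ and all remaining $|y_i|$ are at most $R\le Q/\sqrt\sigma$, so
$$V^-(G')-V^-(G)\ge-4\sigma Q+\frac{Q^2}{2(1+Q/\sqrt\sigma)}.$$
For $Q\ge\sqrt\sigma$, the right side is at least $Q(\sqrt\sigma/4-4\sigma)\ge0$. For $Q<\sqrt\sigma$, it is at least $-4\sigma^{3/2}\ge-\sigma/4$. Therefore
$$\min V^-\ge V(G)+\tfrac12\log(1-\sigma)-\sigma/4\ge\min V-\bar\sigma .\qquad∎$$

## References

Anstreicher, K. M. (2000). The volumetric barrier for semidefinite programming. *Math. Oper. Res.* 25.

Braun, G., Guzmán, C., Pokutta, S. (2017). Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inform. Theory* 63.

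Elbassioni, K., Makino, K. (2018). Finding sparse solutions for packing and covering semidefinite programs. arXiv:1809.09698.

Flinth, A., de Gournay, F., Weiss, P. (2021). On the linear convergence rates of exchange and continuous methods for total variation minimization. *Math. Program.* 190.

Grigoriadis, M. D., Khachiyan, L. G., Porkolab, L., Villavicencio, J. (2001). Approximate max-min resource sharing for structured concave optimization. *SIAM J. Optim.* 11.

Halbey, J., Welzel, K., Pokutta, S. (2026). Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.

Hnatiuk, A., Walter, D. (2025). Lazifying point insertion algorithms in spaces of measures. arXiv:2508.03459.

Khachiyan, L. G. (1996). Rounding of polytopes in the real number model of computation. *Math. Oper. Res.* 21.

Kumar, P., Yildirim, E. A. (2005). Minimum-volume enclosing ellipsoids and core sets. *J. Optim. Theory Appl.* 126.

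Lee, Y. T., Sidford, A., Wong, S. C.-W. (2015). A faster cutting plane method and its implications for combinatorial and convex optimization. *Proc. FOCS*.

Nemirovski, A. S., Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

*Optimal oracle complexity across all dimensions with quadratic work per iteration* (2026). arXiv:2612.37288.

Pieper, K., Walter, D. (2021). Linear convergence of accelerated conditional gradient algorithms in spaces of measures. *ESAIM Control Optim. Calc. Var.* 27.

Pronzato, L., Zhigljavsky, A. A. (2014). Algorithmic construction of optimal designs on compact sets for concave and differentiable criteria. *J. Statist. Plann. Inference* 154.

Pukelsheim, F. (1993). *Optimal Design of Experiments*. Wiley.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48.

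Schmid, J., Seufert, P., Bortz, M. (2024). Adaptive discretization algorithms for locally optimal experimental design. arXiv:2406.01541.

Todd, M. J. (2016). *Minimum-Volume Ellipsoids: Theory and Algorithms*. SIAM.

Vaidya, P. M. (1996). A new algorithm for minimizing convex functions over convex sets. *Math. Program.* 73.

Wynn, H. P. (1970). The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.* 41.
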